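# A Short Proof of the Statistical Limit of Arbitrage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Da, Nagel, and Xiu (2022) bound the Sharpe ratio of every feasible portfolio in a linear factor model in terms of the posterior mean of the alphas and the Sharpe ratio of the factors. We prove this theorem in full with one Cauchy–Schwarz inequality and one variance calculation. The proof uses a subset of the original assumptions, chiefly that alphas are uniformly small and that alphas and idiosyncratic shocks are independent across assets. It never inverts the covariance matrix of returns, needs neither pervasive factors nor mean-zero alphas, and bounds the remainder in every finite sample. As a by-product, we give a short proof that their "all-weather" portfolio attains the factor-neutral bound. That second result assumes Gaussian shocks, mean-zero alphas, bounded and pervasive loadings, and a sample size between a positive power and a constant multiple of the number of assets.

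**Keywords:** Learning about Alphas, Feasible Sharpe Ratio, Arbitrage Pricing Theory, Empirical Bayes

## 1 Introduction

An arbitrageur trades on estimated alphas but is paid according to the true ones. With thousands of assets and a short history, the two can be far apart. The main theorem of Da, Nagel, and Xiu (2022, Theorem 1), henceforth DNX, measures the cost of this discrepancy. Up to a vanishing error, the classical Sharpe ratio bound continues to hold for feasible portfolios after the alphas are replaced by their posterior means.

We prove this theorem in two steps. A portfolio is exposed to $N$ idiosyncratic shocks and $K$ factors. The first step applies the Cauchy–Schwarz inequality to these $N+K$ exposures at once, which produces the bound in its final form. The second step observes that what is left over is a normalized sum of conditionally independent errors, each of them small.

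The saving comes from not solving the portfolio problem. Maximizing over portfolio weights first leads to a quadratic form in the inverse covariance matrix of returns. One must then expand the inverse with the Woodbury identity and control an alpha term, a factor term, and a cross term, which is where pervasive loadings and mean-zero alphas are called upon. None of these operations appears below, and the two conditions drop out of the theorem.

The same decomposition also gives a short route to the companion result of DNX (their Theorem 2), that a particular feasible portfolio is asymptotically optimal. We prove it for their algorithm, under their conditions on alphas, loadings, and sample size, when shocks are Gaussian. This is the case in which DNX identify the algorithm's target with the upper bound. They also state the companion result for non-Gaussian shocks with twelve moments, and we do not prove that extension. The main theorem is proved without normality.

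Our paper builds directly on DNX and its revision, Da, Nagel, and Xiu (2024). The model, the bound, and the algorithm are theirs. So is the idea of splitting alpha into its posterior mean and a residual controlled by conditional independence. As we recall it, their proof combines that idea with the matrix calculation described above.[1] Our replacement for the calculation is an inequality version of the decomposition of squared Sharpe ratios in Treynor and Black (1973) and Gibbons, Ross, and Shanken (1989). Other statistical limits on investment performance and prediction appear in Pav (2014) and Chen, Kelly, and Malamud (2025).

The second result is related to the empirical Bayes literature that begins with Robbins (1956). Regressing held-out observations on the remaining ones is an established way to learn a posterior mean; see Ignatiadis et al. (2021) for its history. We use the integration by parts formula of Stein (1981) and the identity of Hatsell and Nolte (1971) between the posterior variance and the slope of the posterior mean.

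Section 2 states the upper bound, Section 3 discusses its attainment, and Section 4 concludes. The appendix contains the assumptions and proofs. Section A.1 is the entire proof of the main theorem.

[1] The February 2022 text that we follow lists assumptions but contains no proofs. Our description of the authors' argument is from memory of later versions and has not been checked against their appendices.

## 2 Statistical Limit of Arbitrage

### 2.1 A Toy Model

Suppose that there are no factors, that shocks are independent standard normals, and that alphas are independent $\mathcal N(0,\tau^2)$ draws. Let $m$ be the posterior mean of $\alpha$ after $T$ periods. Given the data, the coordinates of $\alpha-m$ are independent, with mean zero and variance $\tau^2/(1+T\tau^2)$. A unit vector $w$ chosen from the data has Sharpe ratio

$$w^\intercal\alpha=w^\intercal m+w^\intercal(\alpha-m).$$

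The first term is at most $\|m\|$. The second has variance at most $\tau^2$, however large $N$ is. The vector $\alpha-m$ may be long, but the data do not tell the arbitrageur where it points. The general proof follows the same reasoning.

### 2.2 Factor Model Setup

Excess returns on $N$ assets follow

$$r_s=\alpha+\beta\gamma+\beta v_s+u_s. \tag{1}$$

Here $\beta$ is the $N\times K$ matrix of loadings and $\gamma$ is a deterministic vector of risk premia. The factor innovations $v_s$ have covariance matrix $\Sigma_v$. The idiosyncratic shocks are $u_{i,s}=\sigma_i\varepsilon_{i,s}$, and $\Sigma_u=\mathrm{diag}(\sigma_i^2)$.

Assumption A1 in the appendix makes the ingredients of (1) independent. It also requires $|\alpha_i|\le a_N$, where $a_N\to0$, and $\sigma_i\ge\underline\sigma>0$. It is implied by Assumption A1 of DNX.

The sample consists of the dates $\mathcal T=\{t-T+1,\dots,t\}$. Let $\mathcal G$ be the $\sigma$-algebra generated by $\{(r_s,\beta,v_s,\Sigma_u):s\in\mathcal T\}$. A feasible strategy is a function of the observables in the sample. It is therefore $\mathcal G$-measurable, whether factors, loadings, or only returns are observed. Define

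$$m=\mathrm E(\alpha|\mathcal G),\qquad S(\mathcal G)^2=m^\intercal\Sigma_u^{-1}m.$$

Performance is evaluated conditionally on $\mathcal F_t$, which is generated by $\alpha$, $\beta$, $\Sigma_u$, and the shocks up to date $t$. The Sharpe ratio of $w$ is thus

$$S(w)=\frac{\mathrm E(w^\intercal r_{t+1}|\mathcal F_t)}{\mathrm{Var}(w^\intercal r_{t+1}|\mathcal F_t)^{1/2}}=\frac{w^\intercal(\alpha+\beta\gamma)}{(w^\intercal\Sigma_uw+w^\intercal\beta\Sigma_v\beta^\intercal w)^{1/2}}, \tag{2}$$

with the convention $0/0=0$.

### 2.3 Upper Bound on Feasible Sharpe Ratios

**Theorem 1.** *Let returns follow (1) under Assumption A1. For all $N$ and $T$ and every $\mathcal G$-measurable portfolio $w$,*

$$S(w)\le\big(S(\mathcal G)^2+\gamma^\intercal\Sigma_v^{-1}\gamma\big)^{1/2}+R,\qquad \mathrm E(R|\mathcal G)=0,\quad \mathrm E(R^2|\mathcal G)\le a_N^2/\underline\sigma^2. \tag{3}$$

*In particular, $R=o_{\mathrm P}(1)$ as $N\to\infty$. If $\beta^\intercal w=0$, the term $\gamma^\intercal\Sigma_v^{-1}\gamma$ can be omitted.*

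This is Theorem 1 of DNX with an explicit remainder. Any given feasible strategy exceeds the bound by $\epsilon$ with probability at most $a_N^2/(\underline\sigma\epsilon)^2$, whatever the sample size. Consequently, if $S(\mathcal G)$ is bounded in probability and $\gamma^\intercal\Sigma_v^{-1}\gamma$ is bounded, no feasible strategy is a near-arbitrage.

With Gaussian shocks, the bound is nearly deterministic. Let $\phi$ be the standard normal density, and define

$$p(z,\sigma)=\mathrm E\,\phi(z-\sqrt T\alpha_i/\sigma),\qquad \psi(z,\sigma)=\frac{\mathrm E[\alpha_i\,\phi(z-\sqrt T\alpha_i/\sigma)]}{p(z,\sigma)},$$

$$(S^{\mathrm{OPT}})^2=N\,\mathrm E\Big[\sigma_i^{-2}\int\psi(z,\sigma_i)^2p(z,\sigma_i)\,dz\Big].$$

The next result is a finite-sample form of Proposition 1 of DNX.

**Proposition 1.** *Under Assumption A1 and Gaussian shocks (Assumption A2),*

$$\mathrm E\big(S(\mathcal G)-S^{\mathrm{OPT}}\big)^2\le a_N^2/\underline\sigma^2.$$

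Normality cannot simply be dropped here. Suppose that $\varepsilon_{i,s}=\pm1$ and $a_N<\underline\sigma$. Then the sign of $\alpha_i+u_{i,t}$ reveals the shock, so $m=\alpha$. If $\alpha_i$ is uniform on $[-N^{-1/2},N^{-1/2}]$ and $T=o(N)$, then $S(\mathcal G)$ stays away from zero. Yet $S^{\mathrm{OPT}}\to0$, because $\sqrt N\psi$ is bounded by one and tends to zero locally uniformly.

## 3 Attaining the Optimal Sharpe Ratio

We now restate the portfolio of DNX, which uses only returns and loadings. Let $\mathbb M_\beta=\mathbb I_N-\beta(\beta^\intercal\beta)^{-1}\beta^\intercal$. Choose $k\asymp1/\log N$, and set $h=k^{3/2}$ and $L=k^{-2/3}$.

**Algorithm 1** (DNX).

S1. Split $\mathcal T$ into its first $n_1$ dates and its last $n_2=\lfloor\sqrt T\rfloor$ dates. Let $\breve\alpha$ and $\breve\alpha'$ be the means of $\mathbb M_\beta r_s$ over the two parts. Let $\breve\sigma_i$ be the standard deviation of $(\mathbb M_\beta r_s)_i$ over the first part, with divisor $n_1$, and put $\breve z_i=\sqrt{n_1}\,\breve\alpha_i/\breve\sigma_i$.

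S2. Give asset $i$ the label $(l_i,b_i)=(\lfloor\breve z_i/k\rfloor,\lfloor\breve\sigma_i/h\rfloor)$, and let $B_i=\{j:l_j=l_i,\ |b_j-b_i|\le1\}$. Hold $\widehat w^{\mathrm{OPT}}=\mathbb M_\beta\breve w$, where

$$\breve w_i=\begin{cases}(b_ih)^{-2}\,|B_i|^{-1}\sum_{j\in B_i}\breve\alpha'_j,&|\breve z_i|\le L,\\[2pt] \breve\sigma_i^{-2}\,\breve\alpha_i,&|\breve z_i|>L.\end{cases}$$

**Theorem 2.** *Let $\mathbb P$ be the class of processes (1) that satisfy, with fixed constants, Assumption A1, Assumption A2 (Gaussian shocks), and Assumption A3 (mean-zero alphas, a fixed number of bounded and pervasive loadings, and $N^c/C\le T\le CN$). For every $\epsilon>0$,*

$$\lim_{N\to\infty}\ \sup_{\mathrm P\in\mathbb P}\ \mathrm P\Big(\big|S(\widehat w^{\mathrm{OPT}})-S^{\mathrm{OPT}}\big|\ge\epsilon S^{\mathrm{OPT}}+\epsilon\Big)=0.$$

The proof of Theorem 1 reduces this to showing that the weights are close to $\Sigma_u^{-1}m$. A strong signal is already close to its posterior mean. For a weak signal, averaging over $B_i$ removes the noise, because there are few labels. The averaging adds little bias, because the posterior mean varies slowly. Lemma A1 makes this last point precise without any smoothness condition on the distribution of alphas.

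## 4 Conclusion

The upper bound of DNX rests on two facts. Portfolio variance is the sum of an idiosyncratic part and a factor part, and posterior errors in alphas are small and independent across assets. Neither fact is asymptotic, so the bound holds in finite samples and for factors of any strength. Pervasiveness enters our arguments only when we construct a portfolio that attains the bound.

## Appendix A Mathematical Proofs

Throughout, $c$, $C$, $\underline\sigma$, and $\bar\sigma$ are positive constants that do not depend on $N$ or $T$. The value of $C$ may differ between occurrences. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

**Assumption A1.**

*(a) The collections $\alpha$, $\beta$, $(\sigma_i)$, $(v_s)$, and $(\varepsilon_{i,s})$ are mutually independent. The $v_s$ are i.i.d. with mean zero and positive definite covariance matrix $\Sigma_v$. The $\varepsilon_{i,s}$ are i.i.d. with mean zero and variance one.*

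*(b) The $\alpha_i$ are i.i.d., with $|\alpha_i|\le a_N:=CN^{-c}$.*

*(c) The $\sigma_i$ are i.i.d., with values in $[\underline\sigma,\bar\sigma]$.*

**Assumption A2.** *The $\varepsilon_{i,s}$ are Gaussian.*

**Assumption A3.** *$K$ is fixed, $\mathrm E\alpha_i=0$, $\max_{i,j}|\beta_{ij}|\le C$, $\lambda_{\min}(\beta^\intercal\beta)\ge N/C$, and $N^c/C\le T\le CN$.*

Assumption A2 is the same as in DNX, and Assumption A3 follows from their Assumptions A1 and A3. Theorem 1 uses neither.

### A.1 Proof of Theorem 1

Let $D$ be the denominator in (2). Then

$$S(w)=\frac{w^\intercal(m+\beta\gamma)}{D}+R,\qquad R=\frac{w^\intercal(\alpha-m)}{D}. \tag{A.1}$$

Both terms vanish when $w=0$, so assume $w\ne0$.

*The first term.* The Cauchy–Schwarz inequality in $\mathbb R^{N+K}$ gives

$$w^\intercal(m+\beta\gamma)=\begin{pmatrix}\Sigma_u^{1/2}w\\ \Sigma_v^{1/2}\beta^\intercal w\end{pmatrix}^{\!\intercal}\begin{pmatrix}\Sigma_u^{-1/2}m\\ \Sigma_v^{-1/2}\gamma\end{pmatrix}\le D\,\big(S(\mathcal G)^2+\gamma^\intercal\Sigma_v^{-1}\gamma\big)^{1/2}.$$

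If $\beta^\intercal w=0$, use only the upper blocks.

*The second term.* Put $Y_i=(\sigma_i,(\alpha_i+u_{i,s})_{s\in\mathcal T})$. By (1), $\mathcal G$ is generated by $Y_1,\dots,Y_N$ together with $(\beta,(v_s)_{s\in\mathcal T})$. The pairs $(\alpha_i,Y_i)$ are independent of one another and of $(\beta,(v_s))$. Hence the law of $\alpha$ given $\mathcal G$ is the product of the laws of $\alpha_i$ given $Y_i$. Since $w$ and $D$ are $\mathcal G$-measurable, $\mathrm E(R|\mathcal G)=0$ and

$$\mathrm E(R^2|\mathcal G)=\frac{\sum_iw_i^2\,\mathrm{Var}(\alpha_i|\mathcal G)}{D^2}\le\frac{a_N^2\|w\|^2}{\underline\sigma^2\|w\|^2}=\frac{a_N^2}{\underline\sigma^2}.\qquad\blacksquare$$

### A.2 Proof of Proposition 1

Write $\Lambda=S^{\mathrm{OPT}}$. Let $\bar u$ be the mean of $u_s$ over $\mathcal T$, and put $z_i=\sqrt T(\alpha_i+\bar u_i)/\sigma_i$. Given $\sigma_i$, the statistic $z_i$ is sufficient for $\alpha_i$ and has density $p(\cdot,\sigma_i)$. Bayes' rule gives $m_i=\psi(z_i,\sigma_i)$, so $\mathrm ES(\mathcal G)^2=\Lambda^2$.

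The summands $m_i^2/\sigma_i^2$ of $S(\mathcal G)^2$ are independent and lie in $[0,a_N^2/\underline\sigma^2]$. Therefore $\mathrm{Var}(S(\mathcal G)^2)\le\Lambda^2a_N^2/\underline\sigma^2$. If $\Lambda>0$, the claim follows from $|S(\mathcal G)-\Lambda|\le|S(\mathcal G)^2-\Lambda^2|/\Lambda$. If $\Lambda=0$, then $S(\mathcal G)=0$ almost surely. $\blacksquare$

### A.3 Proof of Theorem 2

We use two properties of the tuning parameters. First, $L^2h=k^{1/6}\to0$. Second, $e^{-L^2/4}$ vanishes faster than any power of $N$, because $L^2\asymp(\log N)^{4/3}$.

**Lemma A1.** *Let $X=\theta+\sigma g$, where $\theta$, $\sigma$, and $g$ are independent, $|\theta|\le C\sqrt N$, $\sigma\in[\underline\sigma,\bar\sigma]$, and $g\sim\mathcal N(0,1)$. For a constant $C_0$, define*

$$\mu(x,s)=\frac{\mathrm E[\theta\,\phi((x-\theta)/s)]}{\mathrm E[\phi((x-\theta)/s)]},\qquad \omega=\sup_{|x-X|\le C_0Lh,\ |s-\sigma|\le C_0h}|\mu(x,s)-\mu(X,\sigma)|.$$

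*Then $\mathrm E\omega^2\le Ck^{1/3}\,\mathrm E\mu(X,\sigma)^2+o(1/N)$, uniformly over the laws of $\theta$ and $\sigma$.*

*Proof.* A subscript $*$ denotes conditioning on $(X,\sigma)$. Write $\mu=\mu(X,\sigma)=\mathrm E_*\theta$ and $V=\mathrm{Var}_*(\theta)$.

We first bound $V$ in terms of $\mu$. Differentiation gives $\sigma^2\partial_x\mu=V$. Integrating by parts in $g$, with $\theta$ and $\sigma$ held fixed, we obtain

$$\mathrm E\big[\sigma g\,\mu\,(\theta-\mu)^2\big]=\mathrm E\big[V(\theta-\mu)^2-2\mu V(\theta-\mu)\big]=\mathrm EV^2.$$

Splitting the left side at $|g|=L$ bounds it by $\bar\sigma L\,\mathrm E(|\mu|V)+CN^{3/2}e^{-L^2/2}$. Since $2\bar\sigma L|\mu|V\le\bar\sigma^2L^2\mu^2+V^2$,

$$\mathrm EV^2\le\bar\sigma^2L^2\,\mathrm E\mu^2+o(1/N). \tag{A.2}$$

We next bound $\omega$ in terms of $V$. Moving from $(X,\sigma)$ to $(x,s)$ reweights the posterior of $\theta=X-\sigma g$ by $e^{q(g)}$, where

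$$q(g)=\frac{g^2}{2}-\frac{(x-X+\sigma g)^2}{2s^2}.$$

With $g'$ a conditionally independent copy of $g$, it follows that

$$\mu(x,s)-\mu=-\sigma\,\frac{\mathrm{Cov}_*(g,e^{q(g)})}{\mathrm E_*e^{q(g)}}=-\sigma\,\frac{\mathrm E_*\big[(g-g')(e^{q(g)}-e^{q(g')})\big]}{2\,\mathrm E_*e^{q(g)}}.$$

For $(x,s)$ in the range defining $\omega$, we have $|q(g)|\le Ch(g^2+L^2)$ and $|q'(g)|\le Ch(|g|+L)$. For large $N$, the product in brackets is therefore bounded in absolute value by $CLh(g-g')^2$ when $|g|,|g'|\le L$, and by $Ce^{\max(g^2,g'^2)/4}$ otherwise.

Put $\rho=\mathrm E_*[e^{g^2/4}\mathbb 1_{\{|g|>L\}}]$. The last numerator is then at most $C(LhV+\rho)$ in absolute value, and $\mathrm E_*e^{q(g)}\ge(1-\rho)/2$. Thus $\omega\le C(LhV+1/N)$ on the event $\{\rho\le1/N\}$.

The complementary event has probability at most $N\,\mathrm E\rho\le CNe^{-L^2/4}$, and $\omega^2\le CN$ always. Hence $\mathrm E\omega^2\le CL^2h^2\,\mathrm EV^2+o(1/N)$. Now apply (A.2) and $L^4h^2=k^{1/3}$. $\blacksquare$

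To prove the theorem, it suffices to show that $S(\widehat w^{\mathrm{OPT}})-\Lambda=o_{\mathrm P}(1+\Lambda)$ along an arbitrary sequence of processes in $\mathbb P$.

Put $\theta_i=\sqrt T\alpha_i$ and $X_i=\sqrt T(\alpha_i+\bar u_i)=\theta_i+\sigma_ig_i$, so that $\sqrt Tm_i=\mu(X_i,\sigma_i)$. Let $\omega_i$ be the quantity in Lemma A1 for asset $i$. Since $\mathrm E\|m\|^2\le\bar\sigma^2\Lambda^2$, the lemma yields

$$\|m\|=O_{\mathrm P}(\Lambda),\qquad \Big(T^{-1}\sum_i\omega_i^2\Big)^{1/2}=o_{\mathrm P}(1+\Lambda). \tag{A.3}$$

We also reuse the variance calculation of Section A.1. Suppose that, given some $\sigma$-algebra, a matrix $Q$ is known and a vector $\xi$ has uncorrelated mean-zero coordinates with variances at most $b^2$. Then the conditional mean of $\|Q\xi\|^2$ is at most $b^2\|Q\|_F^2$, so

$$\|Q\xi\|=O_{\mathrm P}(b\|Q\|_F). \tag{A.4}$$

*Step 1: First-stage estimates.* Let $\Pi=\mathbb I_N-\mathbb M_\beta$. Then $\|\Pi\|_F^2=K$. Assumption A3 gives $\Pi_{ii}\le C/N$, so $\|\Pi x\|_\infty\le CN^{-1/2}\|\Pi x\|$ for every $x$. With $\bar u^{(1)}$ and $\bar u^{(2)}$ denoting the two subsample means,

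$$\sqrt T\breve\alpha-X=\sqrt T(\bar u^{(1)}-\bar u)-\sqrt T\,\Pi(\alpha+\bar u^{(1)}).$$

Given $\Sigma_u$, the first term has centered normal coordinates with variances $\sigma_i^2n_2/n_1$. Its maximum norm is thus $O_{\mathrm P}(T^{-1/4}\sqrt{\log N})$. By (A.4) and $T\le CN$, the maximum norm of the second term is $O_{\mathrm P}(a_N+N^{-1/2})$.

Next, let $\tilde\sigma_i$ be the standard deviation of $u_{i,s}$ over the first subsample. By the triangle inequality,

$$\max_i|\breve\sigma_i-\tilde\sigma_i|\le\Big(n_1^{-1}\sum_s\|\Pi u_s\|_\infty^2\Big)^{1/2}=O_{\mathrm P}(N^{-1/2}).$$

Moreover, $n_1\tilde\sigma_i^2/\sigma_i^2\sim\chi^2_{n_1-1}$. The standard bound $\mathrm P(|\chi_d^2/d-1|>x)\le2e^{-dx^2/8}$, for $0<x<1$, gives $\max_i|\tilde\sigma_i-\sigma_i|=O_{\mathrm P}(\sqrt{(\log N)/T})$.

All these errors vanish polynomially in $N$. With probability tending to one, therefore,

$$\max_i|\sqrt T\breve\alpha_i-X_i|\le h,\qquad\max_i|\breve\sigma_i-\sigma_i|\le h. \tag{A.5}$$

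*Step 2: Strong signals.* Let $W=\{i:|\breve z_i|\le L\}$. Under (A.5), every $i\notin W$ has $|X_i|\ge\underline\sigma L/2$ for large $N$. On the other hand, $X_i-\sqrt Tm_i=\sigma_i\mathrm E(g_i|\mathcal G)$, so

$$\max_i|X_i-\sqrt Tm_i|\le\bar\sigma\,\mathrm E\big(\max_i|g_i|\,\big|\,\mathcal G\big)=O_{\mathrm P}(\sqrt{\log N})=o_{\mathrm P}(L).$$

Hence $\breve\alpha_i=(1+o_{\mathrm P}(1))\,m_i$, uniformly over $i\notin W$.

*Step 3: Weak signals.* Define the matrix $A$ by $A_{ij}=1/|B_i|$ if $i\in W$ and $j\in B_i$, and $A_{ij}=0$ otherwise. Each $B_i$ contains every asset with the same label as $i$. Thus $\|A\|_F^2=\sum_{i\in W}1/|B_i|$ is at most the number of labels that occur in $W$. Under (A.5), this number is at most $CL/(kh)$, which grows as a power of $\log N$. Now

$$A\breve\alpha'-Am=A(\alpha-m)+A\bar u^{(2)}-A\Pi(\alpha+\bar u^{(2)}).$$

Apply (A.4) three times: to the first term given $\mathcal G$; to the second given $\beta$, $\Sigma_u$, and the first subsample; and to $\Pi(\alpha+\bar u^{(2)})$ given $\beta$. This gives

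$$\|A\breve\alpha'-Am\|=O_{\mathrm P}\big((a_N+T^{-1/4})\|A\|_F\big)=o_{\mathrm P}(1).$$

For $i\in W$ and $j\in B_i$, we have $|\breve z_j-\breve z_i|\le k\le Lh$ and $|\breve\sigma_j-\breve\sigma_i|\le2h$. Since $\sqrt T\breve\alpha_j=\sqrt{T/n_1}\,\breve z_j\breve\sigma_j$, (A.5) implies that $|X_j-X_i|\le C_0Lh$ and $|\sigma_j-\sigma_i|\le C_0h$ for a suitable constant $C_0$. Hence $|(Am)_i-m_i|\le\omega_i/\sqrt T$. By (A.3),

$$\Big(\sum_{i\in W}\big((A\breve\alpha')_i-m_i\big)^2\Big)^{1/2}=o_{\mathrm P}(1+\Lambda).$$

*Step 4: The Sharpe ratio.* Under (A.5), both $b_ih$ and $\breve\sigma_i$ are within $2h$ of $\sigma_i$. Steps 2 and 3, together with (A.3), then give

$$\|\breve w-\Sigma_u^{-1}m\|=o_{\mathrm P}(1+\Lambda).$$

The coordinates of $\Sigma_u^{-1}m$ are i.i.d., independent of $\beta$, and bounded by $Ca_N$. Their mean is $\mathrm E(\alpha_i/\sigma_i^2)=0$. So $\|\Pi\Sigma_u^{-1}m\|=O_{\mathrm P}(a_N)$ by (A.4), and

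$$\|\widehat w^{\mathrm{OPT}}-\Sigma_u^{-1}m\|\le\|\breve w-\Sigma_u^{-1}m\|+\|\Pi\Sigma_u^{-1}m\|=o_{\mathrm P}(1+\Lambda).$$

Put $x=\Sigma_u^{1/2}\widehat w^{\mathrm{OPT}}$ and $y=\Sigma_u^{-1/2}m$, so that $\|x-y\|=o_{\mathrm P}(1+\Lambda)$. The portfolio is $\mathcal G$-measurable and has no factor exposure. By (A.1), $S(\widehat w^{\mathrm{OPT}})=x^\intercal y/\|x\|+o_{\mathrm P}(1)$. Finally,

$$\|y\|\ \ge\ \frac{x^\intercal y}{\|x\|}\ \ge\ \|x\|-\|x-y\|\ \ge\ \|y\|-2\|x-y\|,$$

which also holds for $x=0$ under our convention. Since $\|y\|=S(\mathcal G)=\Lambda+o_{\mathrm P}(1)$ by Proposition 1, the theorem follows. $\blacksquare$
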